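\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{{\bf E}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{A Folk Theorem with Finitely Many Levels of Belief in Patience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Folk Theorem assumes that the players' patience is common knowledge. How many levels of belief does it need? We study two-player repeated games with perfect monitoring, public randomization and private discount factors, with no restriction on strategies. A stationary plan is sustainable at depth $k$ if every finite belief space has a perfect Bayesian equilibrium in which, after a bounded opening, the plan is surely followed whenever one player has $k$ levels of belief in patience and the other has $k-1$. We assume that the players have a costly signal such as money burning, and impose two non-degeneracy conditions. Among the plans that tempt both players to deviate, we characterize those that are sustainable at each depth $k$, up to boundary cases. The required depth is given by an explicit recursion on the set of feasible payoffs, and every finite depth occurs in some game. The minmax value is replaced by the lowest payoff of a player who passes for myopic, and no depth, not even common $p$-belief, allows such a plan to pay less.
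\end{abstract}

\section{Introduction}

Long-term arrangements rest on patience. A player keeps to a plan because he cares about the future, and because he expects the other player to keep to it as well. If discount factors are private, this expectation seems to require that he believes the other player to be patient, believes that the other player believes the same of him, and so on.

Maor and Solan (2015) asked which beliefs about the discount factors allow cooperation. They answered the question for grim trigger strategies, and found that the whole infinite list of requirements is needed. They also gave an example in which grim trigger strategies fail, and yet the players cooperate after one stage of signalling. In the present paper we allow all strategies and a bounded period of signalling, and we determine how many levels of belief each outcome requires.

Say that a player has zero levels of belief in patience if he is patient. He has $k$ levels if he has $k-1$ levels and assigns high probability to the other player having $k-1$ levels. A plan is \emph{sustainable at depth $k$} if, whatever the belief space, there is an equilibrium in which the plan is followed from a fixed stage on, provided that one designated player has $k$ levels and the other has $k-1$. Nothing is assumed about beliefs of higher order.

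The game in Figure 1 shows what can happen. Both players receive the entry of the matrix. In addition, at every stage each player may make a gift, which costs him $b$ and is worth $2b$ to the other player, where $b>0$ is small.
\[
\begin{array}{c|c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{L} & \multicolumn{1}{c}{M} & \multicolumn{1}{c}{H}\\
\cline{2-4}
L & 0 & 1 & 0\\ \cline{2-4}
M & 1 & 1 & 2\\ \cline{2-4}
H & 0 & 2 & 3\\ \cline{2-4}
\end{array}
\]
\centerline{Figure 1: The common part of the payoff.}
\medskip

The unique one-shot equilibrium pays 3 and the minmax value is 1. With complete information and patient players, every feasible payoff $(v,v)$ with $v>1$ is therefore an equilibrium payoff. With private discount factors, the plans that pay $(v,v)$ and tempt both players to deviate fall into three groups. If $v>3$, depth 1 is enough. If $2<v<3$, a finite depth is enough, but it must be about $1+(3-v)/(3b)$. If $v<2$, no depth is enough, and neither is common $p$-belief in patience for any $p<1$.

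Our main result, Theorem \ref{main}, extends this picture to two-player games in which each player has a costly signal that does not change the other player's best reply, subject to two non-degeneracy conditions. Any game has such signals once the players may burn an arbitrarily small amount of money. From the stage game we compute numbers $w_1,w_2$ and, for each player $i$, a non-increasing sequence $c_i^1,c_i^2,\dots$. Up to boundary cases, a plan with payoff $v$ that tempts both players is sustainable at depth $k$, with $i$ as the designated player, if and only if
\[ v_1>w_1,\qquad v_2>w_2,\qquad v_i>c_i^k. \]
The number $w_i$ is the lowest payoff to which player $i$ can be held when he is taken to be myopic. The numbers $c_i^k$ form a staircase in the set of feasible payoffs: $c_i^{k+1}$ is the lowest payoff of player $i$ that leaves the other player, $j$, at least $c_j^k$. Thus each level of belief buys exactly one step. If the feasible set has non-empty interior, the staircase descends all the way, and up to boundary cases common $p$-belief sustains no such plan that finitely many levels do not.

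The construction has two main parts. First, a player who has proved his patience must be able to punish an opponent who may be myopic. The punishment may require him to randomize, although the opponent does not know the discount factor at which he has to be indifferent. We let him reveal his discount factor digit by digit, in such a way that his loss from a false report is a multiple of a perfect square. Second, the players must be induced to prove their patience, even though doing so may lower their payoff. We use a ladder of offers, each of which is worth taking in order to preempt the opponent's next one. Each level of belief forces a player one rung higher. The converse rests on a chain of types, each of whom can imitate a lower type.

We know of no earlier characterization of this kind. The closest work is Maor and Solan (2015), see also Maor (2010), from which we take the model and the iterated belief sets; these build on Monderer and Samet (1989). Cavounidis et al.\ (2025) prove a Folk Theorem in strategies that are optimal for all high discount factors, so that patience, though not its exact degree, is common knowledge. Neyman (2026) studies approximate equilibria that are robust to small errors in time preferences. The idea that costly behavior can screen or signal patience is well known; see Ghosh and Ray (1996), Posner (2000) and Kartal (2018), none of which concerns higher-order beliefs. Weinstein and Yildiz (2013) show that repeated games are extremely sensitive to higher-order beliefs when the uncertainty about payoffs is rich, and Chassang and Takahashi (2011) study robustness to payoff shocks that are independent across stages. Here the uncertainty is persistent and concerns only the discount factors.

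Several tools come from elsewhere. The bounds on the payoff of a patient player who faces a myopic one are those of Fudenberg, Kreps and Maskin (1990). The imitation arguments are in the tradition of Fudenberg and Levine (1989) and Cripps, Schmidt and Thomas (1996), and use the entropy bound of Gossner (2011). The chain of types is that of Rubinstein (1989), and the unravelling of the ladder resembles Rosenthal (1981) and Abreu and Matsushima (1992).

Section \ref{model} describes the model, and Section \ref{char} states the characterization. Section \ref{myopic} analyzes play against a myopic opponent. Examples appear in Section \ref{examples}, and additional results and open problems in Section \ref{additional}. The proof of Theorem \ref{main} is completed in the Appendix.

\section{The Model}
\label{model}

There are two players; when $i$ is one of them, $j$ is the other. Player $i$ has a finite set $A_i$ of at least two actions, and a payoff function $u_i$ on $A=A_1\times A_2$, extended multilinearly. In the proofs we normalize $|u_i|\le1$. Let $V:=\co u(A)$ be the set of feasible payoffs, let $N$ be the convex hull of the one-shot Nash equilibrium payoffs, and let $\nu_i:=\min\{z_i: z\in N\}$. For vectors, $x>y$ means strict inequality in both coordinates.

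At each stage $n=0,1,\dots$ the players observe a public signal $\xi_n$, which is uniform on $[0,1]$ and independent of the past. They then choose actions, and the realized actions are observed. A history consists of the past actions and of the past and current public signals.

A \emph{belief space} consists of finite sets of types $\Theta_1,\Theta_2$. Each type $t\in\Theta_i$ has a discount factor $\lambda(t)\in[0,1)$ and a belief $P(\cdot\mid t)\in\Delta(\Theta_j)$. No common prior is assumed. A type of player $i$ with discount factor $\lambda$ maximizes the expectation of $(1-\lambda)\sum_n\lambda^nu_i(a^n)$. He is \emph{myopic} if $\lambda=0$.

By \emph{equilibrium} we mean perfect Bayesian equilibrium. Each type has a measurable behavior strategy and, at each history, a belief in $\Delta(\Theta_j)$. The belief starts at $P(\cdot\mid t)$, and is updated from stage to stage by Bayes' rule whenever it gave positive probability to the opponent's action. At each history the continuation strategy is optimal given the belief.

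\begin{definition}
A \emph{plan} is a measurable function $\tau:[0,1]\to A$. Its \emph{payoff} is $\E[u(\tau(\xi_0))]$. The players \emph{follow} $\tau$ at stage $n$ if they play $\tau(\xi_n)$. The plan \emph{tempts} player $i$ if, with positive probability, $\tau_i(\xi_0)$ is not a best reply to $\tau_j(\xi_0)$.
\end{definition}

Given $\bar\lambda,p\in(0,1)$, call a type \emph{patient} if $\lambda(t)\ge\bar\lambda$. Let $D_i^0$ be the set of patient types of player $i$, and set
\[ D_i^k:=\{t\in D_i^{k-1}: P(D_j^{k-1}\mid t)\ge p\},\qquad D_i^\infty:=\bigcap_kD_i^k. \]
These are the iterated belief sets of Maor and Solan (2015) with a constant threshold $p$. The types in $D_i^k$ have $k$ levels of belief in patience, and on $D_1^\infty\times D_2^\infty$ patience is common $p$-belief.

\begin{definition}
\label{sustain}
Let $k\in\{1,2,\dots,\infty\}$. A plan $\tau$ is \emph{$(i,k)$-sustainable} if there are $\bar\lambda,p\in(0,1)$ and a stage $T_0$ with the following property. Every belief space has an equilibrium in which every pair of types in $D_i^k\times D_j^{k-1}$ follows $\tau$, with probability one, at all stages $n\ge T_0$.
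\end{definition}

The constants $\bar\lambda$, $p$ and $T_0$ do not depend on the belief space. All types have to play optimally, including the impatient ones.

\section{Characterization of the Sustainable Plans}
\label{char}

We start by describing what player $i$ can do when player $j$ is myopic. Let $G_i$ be the compact set of pairs of mixed actions $\alpha=(\alpha_i,\alpha_j)$ in which $\alpha_j$ is a best reply to $\alpha_i$. Following Fudenberg, Kreps and Maskin (1990), set
\[
\varphi_i(\alpha):=\min_{a\in\supp\alpha_i}u_i(a,\alpha_j),\quad
M_i:=\max_{\alpha\in G_i}\varphi_i(\alpha),\quad
m_i:=\min_{\alpha\in G_i}\max_{a\in A_i}u_i(a,\alpha_j).
\]
The maximum is attained because $\varphi_i$ is upper semicontinuous. Every $z\in N$ satisfies $m_i\le\nu_i\le z_i\le M_i$. For $\ell\in\{m_i,\nu_i\}$ define
\[
Z_i(\ell):=\begin{cases}
\{z\in\co u(G_i): \ell\le z_i\le M_i\} & \text{if }\ell<M_i,\\
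N & \text{if }\ell=M_i.
\end{cases}
\]
The thresholds in the characterization are
\begin{align*}
w_i&:=\min\{z_i: z\in Z_j(m_j)\},\\
c_i^1&:=\min\{z_i: z\in Z_j(\nu_j)\},\\
c_i^{k+1}&:=\min\{z_i: z\in V,\ z_j\ge c_j^k\}.
\end{align*}
Since $N\subseteq Z_j(\nu_j)\subseteq Z_j(m_j)$, we have $w_i\le c_i^1\le\nu_i$. Every $z\in Z_j(\nu_j)$ has $z_j\ge\nu_j\ge c_j^1$, so $c_i^2\le c_i^1$. By induction, $c_i^k$ is well defined and non-increasing in $k$.

We use three conditions on the stage game, each required for $i=1,2$.
\begin{enumerate}
\item[(A1)] There are a Nash equilibrium $\sigma$ and mixed actions $e_1,e_2$ such that, against each of $\sigma_j$ and $e_j$, the mixed action $\sigma_i$ is a best reply, and all actions in $\supp e_i$ yield the same strictly lower payoff.
\item[(A2)] $\nu_i<\max_Au_i$.
\item[(A3)] If $M_i=\nu_i$, then every maximizer of $\varphi_i$ on $G_i$ is a Nash equilibrium.
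\end{enumerate}
Condition (A1) says that $e_i$ is a costly signal that leaves the opponent's best reply unchanged. It holds if both players have strictly dominant actions. It also holds if each player may accompany any action by burning a fixed positive amount: take any $\sigma$, and let $e_i$ be $\sigma_i$ with burning. Condition (A2) holds whenever some feasible payoff is better for both players than some Nash equilibrium. Condition (A3) rules out a tie between a Nash equilibrium and a profile that is not one.

\begin{theorem}
\label{main}
Let $\tau$ be a plan with payoff $v$, and let $1\le k<\infty$.
\begin{enumerate}
\item[(a)] Assume (A1) and (A2). If $v>w$ and $v_i>c_i^k$, then $\tau$ is $(i,k)$-sustainable.
\item[(b)] Assume (A3). If $\tau$ is $(i,k)$-sustainable, then $v_i\ge c_i^k$.
\item[(c)] Assume (A3). If $\tau$ is $(i,k)$-sustainable, or merely $(i,\infty)$-sustainable, then $v_h\ge w_h$ for each player $h$ whom $\tau$ tempts.
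\end{enumerate}
Parts (b) and (c) remain true if Definition \ref{sustain} is restricted to belief spaces with a common prior.
\end{theorem}

Part (c) reflects the fact that a player can always pass for myopic. To understand part (b), consider a type of player $i$ with one level of belief. He may think that player $j$ is patient but takes him to be myopic, and that player $j$ is herself in a position to pass for myopic. She then secures $\nu_j$, and by acting myopically he secures $c_i^1$. In the resulting play she receives at least $c_j^2$. A type of player $j$ who believes that she faces this type of player $i$ can reproduce that play, and so secures $c_j^2$, and so on. Part (a) says that these are the only obstacles.

The theorem is proved in Appendix \ref{app}. By part (a), a plan with $v>w$ and $v_i>\nu_i$ is $(i,1)$-sustainable. In particular, under (A1) depth 1 suffices for all the payoffs in the Folk Theorem of Friedman (1971). Greater depth is needed only for plans that give neither player more than his worst Nash payoff. The next result shows that the depth is finite.

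\begin{theorem}
\label{finite}
Assume (A1) and (A2), and that $V$ has non-empty interior. Then $c_i^k\to\min_Au_i$. Hence every plan with payoff $v>w$ is $(i,k)$-sustainable for some finite $k$.
\end{theorem}

\begin{proof}
Let $c_i:=\lim_kc_i^k$. If $z\in V$ and $z_j>c_j$, then $z_j\ge c_j^k$ for large $k$, so $z_i\ge c_i$. This holds for both $i$. Suppose that $c_1>\min u_1$. As $c_1\le\nu_1<\max u_1$, there is an interior point $z$ of $V$ with $z_1=c_1$. For small $\delta>0$ both $z+(\delta,-\delta)$ and $z-(\delta,0)$ lie in $V$. The first point shows that $z_2-\delta\ge c_2$. The second then shows that $z_1-\delta\ge c_1$, a contradiction. The same argument applies to $c_2$. The last claim follows from Theorem \ref{main}(a), since $v_i>w_i\ge\min u_i$.
\end{proof}

\section{Playing against a Myopic Opponent}
\label{myopic}

This section contains the two results that link the sets $Z_i(\ell)$ to equilibria. The first constructs equilibria, and the second bounds them.

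\subsection{Randomizing with a Private Discount Factor}

Given $\lambda^*\in(0,1)$, call a type \emph{qualified} if his discount factor is at least $\lambda^*$.

\begin{proposition}
\label{lead}
Let $z\in Z_i(m_i)$ and $\ep>0$. The following holds for every $\lambda^*$ close enough to 1. Fix any sets of types and their discount factors. With each profile of beliefs under which all types of player $j$ are sure that player $i$ is qualified, one can associate an equilibrium such that:
\begin{enumerate}
\item[(a)] each qualified type of player $i$ obtains, against every type of player $j$, a payoff that is at least $z_i-\ep$ and depends only on his discount factor;
\item[(b)] each qualified type of player $j$ obtains at most $z_j+\ep$ against every qualified type of player $i$;
\item[(c)] the expected payoff of each type of player $j$ depends on the profile of beliefs only through his own belief, and is continuous in it.
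\end{enumerate}
\end{proposition}

We say that this equilibrium is \emph{led by player $i$} and has \emph{target} $z$.

\begin{proof}
If $m_i=M_i$ then $z\in N$, and the players repeat a public lottery over one-shot equilibria. Assume that $m_i<M_i$, and let $\alpha^-,\alpha^+\in G_i$ attain $m_i$ and $M_i$. Since $u_i(\alpha^-)\le m_i$ and $u_i(\alpha^+)\ge M_i$, the points with $m_i<z_i<M_i$ are dense in $Z_i(m_i)$. We may therefore assume that
\[ \gamma:=\min\{z_i-m_i,\ M_i-z_i\}\in(0,1]. \]
Let $Q$ be a finitely supported lottery on $G_i$ with mean payoff $z$. Choose $K\ge12$ and an integer $L\ge1+6/\gamma$ large, and then $\kappa\in(0,1)$ small, so that $\delta:=24\kappa K\le\gamma/2$ and
\begin{equation}
\label{constants}
\frac4\gamma\Big(\frac9K+\delta+\frac6L\Big)+\frac2L\le\frac\ep2.
\end{equation}
Take $\lambda^*$ with $(\lambda^*)^L\ge\frac34$, $\sqrt{1-\lambda^*}\le\kappa$ and $26(1-\lambda^*)/\gamma\le\ep/2$.

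\medskip\noindent\emph{Step 1: Encoding the discount factor.}
For a sequence of digits $d=(d_1,d_2,\dots)\in\{0,1\}^{\mathbb N}$ consider the power series
\[ \Phi_d(\lambda):=\sqrt{1-\lambda}-\kappa\sum_{r\ge1}d_r\Big(\frac{2\lambda^L}{3}\Big)^r. \]
For $q\in[\frac12,1)$, the greedy algorithm writes every number in $[0,1]$ as $\sum_{r\ge1}d_rq^r$ (R\'enyi, 1957). Hence for every $\lambda\in[\lambda^*,1)$ we can fix digits $d(\lambda)$ with $\Phi_{d(\lambda)}(\lambda)=0$.

The absolute values of the Taylor coefficients of $\sqrt{1-\lambda}$ sum to 2. Those of the second term of $\Phi_d$ sum to at most $2\kappa$. Therefore
\begin{equation}
\label{square}
\Phi_d(\lambda)^2=1-\lambda+\sum_{n\ge1}h_n\lambda^n,\qquad\sum_{n\ge1}|h_n|\le8\kappa+4\kappa^2\le12\kappa.
\end{equation}
The coefficient $h_n$ depends only on the digits $d_r$ with $rL\le n$.

\medskip\noindent\emph{Step 2: The rules of play.}
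Stages $0,L,2L,\dots$ are \emph{report stages}, and the others are \emph{ordinary}. At stage $(r-1)L$ player $i$ reports the digit $d_r$ by playing one of two fixed actions; any other action is read as 0. A type $t$ is \emph{consistent} if he is qualified and $d(\lambda(t))$ begins with the digits recorded so far. The reported digit is recorded, unless this would leave no consistent type, in which case the other digit is recorded. Thus a consistent type always exists.

The players keep an account $Y_n$, with $Y_{-1}=0$. At an ordinary stage $n$ a profile $\alpha\in G_i$ is prescribed. It is $\alpha^-$ if $Y_{n-1}>K/2$, and $\alpha^+$ if $Y_{n-1}<-K/2$; these stages are \emph{corrective}. Otherwise $\alpha$ is drawn publicly from $Q$. If player $i$ plays $a$, he is credited with
\[ y_n:=\max\{u_i(a,\alpha_j),\varphi_i(\alpha)\}, \]
whatever player $j$ plays. At a report stage, the credit $y_n$ is his realized payoff. The account is updated by
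\begin{equation}
\label{account}
Y_n:=Y_{n-1}+(y_n-z_i)+\sum_{r=1}^nh_r\,(K-Y_{n-r}),
\end{equation}
where $h_1,\dots,h_n$ are computed from digits that have already been recorded.

At ordinary stages, consistent types of player $i$ play $\alpha_i$ and all types of player $j$ play $\alpha_j$. At report stages, consistent types report their own digits. The remaining behavior is specified in Step 6.

\medskip\noindent\emph{Step 3: Along every play, $|Y_n|\le K$.}
Suppose that this holds before stage $n$. Up to and including stage $n$, the last sum in (\ref{account}) is then at most $\delta$ in absolute value, so the account moves by at most 3 per stage. Under $\alpha^-$ the credit is at most $m_i$, and under $\alpha^+$ it is at least $M_i$. A corrective stage therefore moves the account by at least $\gamma/2$ toward 0.

When the account leaves $[-K/2,K/2]$, it overshoots by at most 3. While it stays outside, the $L-1$ ordinary stages between two report stages move it inward by at least 3 in total, and a report stage moves it outward by at most 3. Hence $|Y_n|\le K/2+6\le K$.

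\medskip\noindent\emph{Step 4: The incentives of player $i$.}
Multiply (\ref{account}) by $\lambda^n$, sum over $n$, and use (\ref{square}). Along every play, with recorded digits $d$, and for every $\lambda\in[0,1)$,
\begin{equation}
\label{identity}
\sum_{n\ge0}\lambda^n(y_n-z_i)=K-\Phi_d(\lambda)^2\sum_{n\ge0}\lambda^n(K-Y_n).
\end{equation}
By Step 3 the right-hand side is at most $K$, and it equals $K$ if $d=d(\lambda)$. So, from any history at which he is consistent, a type maximizes his discounted future credits by reporting his own digits, whatever else happens. His expected stage payoff never exceeds his expected credit, and the two are equal if he plays in $\supp\alpha_i$ at ordinary stages. His prescribed behavior is therefore optimal under any belief. It yields $z_i+(1-\lambda)K$, which proves (a).

\medskip\noindent\emph{Step 5: The payoff of player $j$.}
Fix a qualified type of player $i$ and any strategy of player $j$. At an ordinary stage that is not corrective, $y_n-z_i$ has mean zero given the previous stages. The conditional expectation of $Y_n^2-Y_{n-1}^2$ is thus at most $9+K\delta$ at such a stage. It is at most $9-K\gamma/2$ at a corrective stage, and at most $9+6K$ at a report stage. If $C_n$ is the expected number of corrective stages among the first $n$ stages, summation gives
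\[ 0\le n(9+K\delta)-\frac{K\gamma}2C_n+6K\Big(\frac nL+1\Big). \]
At an ordinary stage that is not corrective, player $j$ expects at most $z_j$, because $\alpha_j$ is a best reply to $\alpha_i$. By (\ref{constants}), his expected total payoff in the first $n$ stages is at most
\[ nz_j+2\Big(C_n+\frac nL+1\Big)\le n\Big(z_j+\frac\ep2\Big)+\frac{26}\gamma. \]
By Abel summation, his $\lambda$-discounted payoff is at most $z_j+\ep/2+26(1-\lambda)/\gamma$. This proves (b).

\medskip\noindent\emph{Step 6: Completing the equilibrium.}
Player $j$ keeps his belief at ordinary stages. At report stages he uses Bayes' rule when it applies, and otherwise becomes sure of the first consistent type in some fixed order. His belief is thus always concentrated on consistent types.

Each type of player $j$ now faces a discounted decision problem with countably many relevant histories and finitely many actions. Such a problem has a strategy that is optimal at every history. His action at an ordinary stage affects neither the account, nor the digits, nor his belief, so this strategy can be taken to play $\alpha_j$ at ordinary stages. Let him use it. His payoff is a maximum of uniformly bounded linear functions of his initial belief, which proves (c).

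Finally, player $i$ updates by Bayes' rule when it applies, and otherwise keeps his belief. Each of his types, once inconsistent, plays optimally in his own decision problem. No belief of player $j$ gives weight to this behavior.
\end{proof}

\subsection{What a Myopic Player Is Guaranteed}

\begin{lemma}
\label{pi}
There is $\pi_0\in(0,1)$ with the following property for both players $i$. If $\alpha_i'$ is a best reply to $\alpha_j$, and $\alpha_j$ is a best reply to some $\beta_i$ with $\|\beta_i-\alpha_i'\|_1\le2\pi_0$, then $\max_au_i(a,\alpha_j)\ge\nu_i$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples along which the supports of $\alpha_i'$ and $\alpha_j$ are constant, and $\alpha_i'$ and $\beta_i$ converge to a common limit $\bar\alpha_i$. Fix any $\alpha_j$ in the sequence. Every action in its support is a best reply to $\bar\alpha_i$. Every action in $\supp\bar\alpha_i\subseteq\supp\alpha_i'$ is a best reply to $\alpha_j$. So $(\bar\alpha_i,\alpha_j)$ is a Nash equilibrium in which player $i$ gets less than $\nu_i$, a contradiction.
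\end{proof}

\begin{proposition}
\label{bound}
Assume (A3). Let $\pi\in\{\pi_0,1\}$ and $\ep>0$. For every $\lambda$ close enough to 1 there is $\eta>0$ such that the following holds in every equilibrium of every belief space. Suppose that
\begin{itemize}
\item a type $t$ of player $i$ has discount factor $\lambda$, and assigns probability at least $1-\eta$ to a myopic type $s$;
\item $s$ assigns probability $\pi$ to $t$, and the remaining probability, if any, to a myopic type $s'$ who is sure of $s$.
\end{itemize}
Let $z$ be the expected $\lambda$-discounted payoff vector when $t$ plays against $s$. Then $z_j\ge w_j-\ep$ if $\pi=1$, and $z_j\ge c_j^1-\ep$ if $\pi=\pi_0$.
\end{proposition}

\begin{proof}
Set $\ell:=m_i$ if $\pi=1$, and $\ell:=\nu_i$ if $\pi=\pi_0$. It suffices to show that $z$ is within $\ep$ of $Z_i(\ell)$ in the maximum norm. We take $\eta\le\frac12$.

Consider histories in which all past actions had positive probability under the strategies of $t$ and $s$. At such a history at stage $n$, let $\alpha_i^n$ and $\alpha_j^n$ be the mixed actions of $t$ and $s$, and let $\beta_i^n$ be the mixed action that $s$ expects. Since $s$ is myopic, $\beta^n:=(\beta_i^n,\alpha_j^n)\in G_i$. Now $\beta_i^n$ is a mixture of $\alpha_i^n$, with positive weight, and of the mixed action of $s'$. Type $s'$ is still sure of $s$, so he plays only best replies to $\alpha_j^n$. Consequently
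\begin{equation}
\label{worst}
\min_{a\in\supp\alpha_i^n}u_i(a,\alpha_j^n)=\varphi_i(\beta^n)\le M_i.
\end{equation}
Expectations below refer to the play of $t$ against $s$.

\medskip\noindent\emph{Step 1: $z$ is close to $\co u(G_i)$.}
The law of this play has density at most $1/\pi$ with respect to the law that $s$ expects. The chain rule for relative entropy and Pinsker's inequality give $\sum_n\E\|\alpha_i^n-\beta_i^n\|_1^2\le2\log(1/\pi)$. Set
\[ z':=(1-\lambda)\sum_n\lambda^n\E[u(\beta^n)]\in\co u(G_i). \]
By Jensen's inequality, $\|z-z'\|_\infty\le\sqrt{2(1-\lambda)\log(1/\pi)}$, which tends to 0 as $\lambda\to1$.

\medskip\noindent\emph{Step 2: $\ell-4\eta\le z_i\le M_i+4\eta$.}
Let $U$ be the supremum of the payoffs that $t$ can get against $s$. Call a strategy \emph{supported} if it only uses actions to which the equilibrium strategy of $t$ gives positive probability. Every supported strategy is optimal for $t$, and so yields at least $U-2\eta/(1-\eta)\ge U-4\eta$ against $s$. By (\ref{worst}), always choosing a worst supported action yields at most $M_i$. Hence $U-4\eta\le z_i\le U\le M_i+4\eta$, and it remains to show that $U\ge\ell$.

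At every history $s$ plays a best reply to something, so $U\ge m_i$. If $\pi=\pi_0$, let player $i$ choose at every stage an action that has positive probability under $s'$, and is at least as likely under $s'$ as under $t$. Such an action always exists. The probability that $s$ assigns to $t$ then never exceeds $\pi_0$. Type $s'$ remains sure of $s$, so the chosen action is a best reply to the mixed action of $s$. By Lemma \ref{pi} it yields at least $\nu_i$. Thus $U\ge\nu_i$.

If $\ell<M_i$, the proposition follows from Steps 1 and 2 and the compactness of $\co u(G_i)$.

\medskip\noindent\emph{Step 3: The case $\ell=M_i$.}
Here $\nu_i=M_i$, and every Nash equilibrium pays player $i$ exactly $M_i$. Fix $\lambda>0$, and take any sequence of belief spaces and equilibria as in the statement, with $\eta\to0$. We show by induction on $n$ that the distance of $\beta^n$ from the set of Nash equilibria tends to 0 in probability.

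Consider the supported strategy that agrees with that of $t$ before stage $n$, and chooses a worst supported action from stage $n$ on. By Step 2 it yields at least $M_i-4\eta$ against $s$. By the induction hypothesis, each stage before $n$ yields at most $M_i+o(1)$. By (\ref{worst}), each stage after $n$ yields at most $M_i$, and stage $n$ yields $\E[\varphi_i(\beta^n)]$. Since $\varphi_i\le M_i$ on $G_i$, it follows that $\varphi_i(\beta^n)\to M_i$ in probability. By upper semicontinuity and compactness, $\beta^n$ approaches the set of maximizers of $\varphi_i$, and by (A3) these are Nash equilibria.

The distance of $z'$ from $N=Z_i(\ell)$ therefore tends to 0 along every such sequence. Together with Step 1, this completes the proof.
\end{proof}

\section{Examples}
\label{examples}

The first example shows that the hierarchy in Theorem \ref{main} does not collapse at any depth.

\begin{example}
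\label{gift}
Consider the game of Figure 1, with gifts that cost $b\in(0,\frac13]$. A best reply never includes a gift or the action $L$. Against any mixture of $M$ and $H$, the action $H$ is strictly best. The unique Nash equilibrium is therefore $(H,H)$ without gifts, and $\nu_i=3<3+2b=\max u_i$. This equilibrium is the only maximizer of $\varphi_i$, so $M_i=3$. Thus (A2) and (A3) hold, and (A1) holds when $e_i$ is $H$ with a gift.

Since $M$ is the best reply to $L$, we have $m_i=2$. On $G_i$ only player $i$ makes gifts, so $u_j\ge u_i$ there. The profile in which $i$ plays $M$ and $j$ plays $H$ belongs to $G_i$ and pays $(2,2)$. Hence $w=(2,2)$. Since $\nu_j=M_j$, we have $c_i^1=3$. On $V$ one has $z_i\ge z_j-3b$, and equality is possible for every $z_j\in[2b,3+2b]$. Therefore
\[ c_i^k=3-3b(k-1)\qquad\text{as long as }c_j^{k-1}\ge2b. \]

Fix an integer $k^*\ge2$, and let $b=1/(6k^*-9)$. Let $\tau$ prescribe $(H,H)$ with probability $\frac34$ and $(M,M)$ with probability $\frac14$, without gifts. Its payoff is $(\frac52,\frac52)$, and $c_i^{k^*}<\frac52<c_i^{k^*-1}$. By Theorem \ref{main}, $\tau$ is $(i,k)$-sustainable if and only if $k\ge k^*$.

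If the two probabilities are exchanged, the payoff is $(\frac32,\frac32)$. This exceeds the minmax value 1, so by Fudenberg and Maskin (1986) it is a subgame perfect payoff when a high discount factor is common knowledge. By Theorem \ref{main}(c), the plan is not even $(i,\infty)$-sustainable.
\end{example}

In the second example, higher levels of belief are of no use.

\begin{example}
Suppose that both players have strictly dominant actions, as in the Prisoner's Dilemma. Then (A1) and (A3) hold, $m_i=\nu_i=M_i$, and $w=\nu$. A plan with $v>\nu$ is sustainable at depth 1; its existence implies (A2). A plan that tempts player $h$ and pays him less than $\nu_h$ is sustainable at no depth. Costly sanctions may lower the minmax value of such a game as much as one wishes, but they do not lower this bound.
\end{example}

\section{Additional Results and Open Problems}
\label{additional}

\subsection{Other Versions of Sustainability}

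One may prefer to require $k$ levels of both players. Since
\[ D_i^{k+1}\times D_j^k\subseteq D_i^k\times D_j^k\subseteq D_i^k\times D_j^{k-1}, \]
Theorem \ref{main} determines the depth in this version to within one level.

The proof of Theorem \ref{main}(b) uses only that the expected payoffs of the relevant pair of types tend to $v$ as their discount factor tends to 1. The bound $c_i^k$ therefore applies also when $v$ is only to be approximated in expectation. If a common prior is not required, the same proof works with each type $t_r$ of the chain being sure of $t_{r-1}$. The bound then holds for $p=1$ as well.

\subsection{What Remains Open}

The proof of Theorem \ref{main}(c) does use that $p<1$ and that the plan is followed with probability one. We have not determined which payoffs below $w$ become possible if either requirement is dropped.

Condition (A1) ensures that a player who does not signal reveals nothing else. Without it, myopic types may respond to an anticipated signal, and patient types may imitate that response. We do not know the characterization for such games, or for more than two players. Finally, although our constants are uniform over all finite belief spaces, the construction uses a fixed point argument, and we have not extended it to infinite spaces.

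\appendix

\section{Appendix: Proof of Theorem \ref{main}}
\label{app}

\subsection{The Ladder}

\begin{lemma}
\label{ladder}
Assume (A2). Let $v\in V$ satisfy $v>w$ and $v_i>c_i^k$. There are $l\in\{1,\dots,k\}$ and $x^0,\dots,x^l\in V$ with $x^l=v$ such that the following holds, where $i_r:=i$ if $l-r$ is even and $i_r:=j$ otherwise.
\begin{enumerate}
\item[(i)] For $r\ge1$, $x^r>w$ and $x^r_{i_r}>x^{r-1}_{i_r}$.
\item[(ii)] Either $x^0\in N$, or $x^0\in Z_{i_0}(\nu_{i_0})$ and $x^0_{i_0}>\nu_{i_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$, for both players together. If $v_i>\nu_i$, take $l=1$ and $x^0\in N$ with $x^0_i=\nu_i$. Assume from now on that $v_i\le\nu_i$.

Let $k=1$. There is $x^0\in Z_j(\nu_j)$ with $x_i^0<v_i\le\nu_i$. So $Z_j(\nu_j)\ne N$, and hence $\nu_j<M_j$. The set $Z_j(\nu_j)$ then contains a point whose $j$-th coordinate is $M_j$. Moving $x^0$ slightly toward this point gives (ii) and preserves $x^0_i<v_i$.

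Let $k\ge2$. It suffices to find $y\in V$ with
\[ y_i<v_i,\qquad y_j>c_j^{k-1},\qquad y>w, \]
since we can then append $v$ to a ladder for $y$ and player $j$. By the definition of $c_i^k$ there is $y\in V$ with $y_i<v_i$ and $y_j\ge c_j^{k-1}$. As $c_j^{k-1}\le\nu_j<\max u_j$, a small move makes the second inequality strict.

If $v_j>c_j^{k-1}$, replace $y$ by a point of the segment $(v,y]$ close to $v$. Otherwise $y_j>c_j^{k-1}\ge v_j>w_j$, and we are done unless $y_i\le w_i$. In that case take $z\in N$, so that $z_i\ge v_i$ and $z_j\ge c_j^{k-1}$. Replace $y$ by a point of the segment $[y,z)$ whose $i$-th coordinate lies in $(w_i,v_i)$.
\end{proof}

\subsection{Proof of Part (a)}

Fix a ladder as in Lemma \ref{ladder}. Choose $\ep>0$ such that the inequalities in (i), and the one in (ii) if $x^0\notin N$, hold with slack at least $4\ep$. For $1\le r\le l$ let $\tau^r$ be a plan with payoff $x^r$, where $\tau^l=\tau$. Play will consist of a bounded opening followed by a phase.

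\medskip\noindent\emph{Step 1: The phases.}
There are three kinds.
\begin{itemize}
\item A \emph{static phase} repeats a public lottery over one-shot equilibria.
\item A \emph{led phase} is an equilibrium of Proposition \ref{lead}, for $\ep$ and the current beliefs. It is used only when all types of the other player are sure that the leader is qualified. The \emph{punishment of player $h$} is led by his opponent and has a target $z$ with $z_h=w_h$. If $x^0\notin N$, we also use the phase led by $i_0$ with target $x^0$.
\item \emph{Phase $\tau^r$} is used only when all types are sure that the opponent is qualified. Qualified types follow $\tau^r$, and beliefs stay fixed. The first deviation starts the punishment of the deviator, or of player 1 if both deviate. Unqualified types play optimally given this behavior.
\end{itemize}
Choose $\lambda^*$ so that Proposition \ref{lead} applies to all these targets, and $2(1-\lambda^*)\le3\ep\lambda^*$. A qualified type who deviates in phase $\tau^r$ gains at most $2(1-\lambda)$. By Proposition \ref{lead}(b) he loses at least $3\ep\lambda$. So every phase is an equilibrium. In every phase, the expected payoff of a qualified type is a continuous function of his own belief, by Proposition \ref{lead}(a) and (c).

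\medskip\noindent\emph{Step 2: The constants.}
By (A1) there is $b>0$ such that, for each player $h$, playing $e_h$ instead of $\sigma_h$ costs at least $b$ against any mixture of the opponent's two mixed actions in (A1). Choose an integer $T$, then $\bar\lambda\in[\lambda^*,1)$, and $p\in(0,1)$, with
\begin{equation}
\label{choice}
2(\lambda^*)^T<(1-\lambda^*)b,\qquad 2\big(1-\bar\lambda^{(l+1)T}\big)\le\ep,\qquad(1-p)\Big(1+\frac2\ep\Big)^{l+1}<1.
\end{equation}
Set $T_0:=2T$, and fix a belief space. We may assume that each player has a qualified type, since otherwise $D_i^k\times D_j^{k-1}$ is empty and a static phase will do.

\medskip\noindent\emph{Step 3: The opening.}
The opening is divided into rounds of $T$ stages. At the first stage of a round, one or both players are \emph{invited}. An invited player $h$ \emph{signals} if he plays an action in $\supp e_h$. Nothing else that happens in the opening affects later play.

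The rungs $l,l-1,\dots,0$ are offered in this order, one per round, until one of them is taken. Rung $r$ is offered by inviting player $i_r$, who takes it by signalling.
\begin{enumerate}
\item[(O1)] If a rung $r\ge1$ is taken, the other player is invited in one more round. If he signals, phase $\tau^r$ starts. Otherwise his punishment starts.
\item[(O2)] Suppose that $x^0\notin N$. If rung 0 is taken, the phase led by $i_0$ with target $x^0$ starts. If it is declined, a static phase that pays $\nu_{i_0}$ to player $i_0$ starts. If instead $x^0\in N$, rung 0 counts as taken once it is reached, without a signal, and a static phase with payoff $x^0$ starts.
\item[(O3)] Unless $l=1$ and $x^0\in N$, the top two rungs are treated differently: they are offered together in the first round. If both players signal, phase $\tau^l$ starts. If only $i$ signals, the punishment of $j$ starts. If only $j$ signals, he has taken rung $l-1$. If neither signals, both rungs are declined.
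\end{enumerate}
The opening lasts at most $l+1$ rounds. A led phase follows it only if the leader has signalled, and a phase $\tau^r$ only if both players have.

\medskip\noindent\emph{Step 4: An equilibrium of the opening.}
The \emph{record} of a history lists who signalled in which round. There are finitely many records. An invited qualified type $t$ of player $h$ plays $e_h$ with a probability $\chi(t,R)$ that depends on the record $R$, and otherwise plays $\sigma_h$. In all other situations, every type plays $\sigma_h$.

By (A1), $\sigma_h$ is a stage best reply throughout the opening, and all actions in $\supp e_h$ are equally good. An unqualified type who signals loses at least $(1-\lambda)b$ at once, and gains at most $2\lambda^T$ later. By (\ref{choice}), he prefers not to signal. It remains to choose $\chi$ and the beliefs.

For $\zeta\in(0,\frac12)$, restrict all the numbers $\chi(t,R)$ to $[\zeta,1-\zeta]$, and mix each initial belief with the uniform distribution, with weight $\zeta$. Bayes' rule then defines a belief for every type at every record. This belief is continuous in $\chi$, and is concentrated on qualified types once the opponent has signalled. By Step 1, the payoffs of a qualified type from signalling and from not signalling at $R$ are continuous functions of $\chi$ and of the beliefs. Kakutani's theorem yields $\chi$ such that each $\chi(t,R)$ is optimal in $[\zeta,1-\zeta]$, given the beliefs and the other entries of $\chi$.

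Let $\zeta\to0$ along a sequence for which $\chi$ and all beliefs converge. In the limit, beliefs obey Bayes' rule whenever it applies, they are concentrated on qualified types after a signal, and no one-stage deviation is profitable. Since the opening is bounded and every phase is an equilibrium, we obtain an equilibrium of the repeated game.

\medskip\noindent\emph{Step 5: Each level of belief forces one rung.}
By (\ref{choice}), at any history of the opening the payoff of a patient type is within $\ep$ of his payoff in the ensuing phase. In particular, a patient type of player $h$ signals when invited under (O1). This gives him at least $x_h^r-\ep$, whereas refusing gives at most $w_h+2\ep$.

The \emph{entry rung} of a type is the highest rung that he would take if nobody signalled in an earlier round; it is $-1$ if there is none. The strategy of a type induces a lottery over entry rungs. Each entry rung in its support is optimal at the outset, when combined with his equilibrium behavior elsewhere. We claim:
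\begin{center}
for $0\le r\le l$, every type in $D_{i_r}^r$ surely has entry rung at least $r$.
\end{center}

Let $r=0$. If $x^0\in N$, the claim holds by (O2). Otherwise, taking rung 0 gives a patient type at least $x^0_{i_0}-2\ep$, and declining gives at most $\nu_{i_0}+\ep$. If $l=1$ the opponent may signal at the same stage. In that event too signalling is strictly better, since it leads to phase $\tau^l$ instead of a punishment.

Let $r\ge1$, and suppose that a type $t\in D^r_{i_r}$ uses an entry rung $\rho<r$ with positive probability. Then $\rho<r-1$. Let $q_s$ be the probability that $t$ assigns to the opponent being in $D^{r-1}_{i_{r-1}}$ and having entry rung $s$. Set $q_*:=1-\sum_sq_s\le1-p$. By the induction hypothesis, $q_s=0$ for $s<r-1$.

For a rung $s\ge r-1$ of the opponent, let $s^+:=s+1$ if $s<l$, and $s^+:=l-1$ if $s=l$. This is a rung of player $i_r$. We compare $s^+$ with $\rho$ against a patient opponent whose entry rung is $s'\ge r-1$.
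\begin{itemize}
\item If $s'=s<l$, then $s^+$ leads to phase $\tau^{s+1}$ and gives at least $x_{i_r}^{s+1}-\ep$, while $\rho$ gives at most $x^s_{i_r}+2\ep$. The gain is at least $\ep$.
\item If $s'=s=l$, then $l\ge2$. By (O3), $s^+$ leads to phase $\tau^l$ and $\rho$ leads to a punishment. The gain is again at least $\ep$.
\item If $s'>s$, the opponent signals before the round of $s^+$, and the two choices give the same play. The only exception is $s'=l$ and $s^+=l-1$, where $s^+$ gains as in the previous case.
\end{itemize}
In all remaining cases, including opponents outside $D^{r-1}_{i_{r-1}}$, the loss is at most 2. Since $\rho$ is optimal,
\[ \ep q_s\le2\Big(q_*+\sum_{s'<s}q_{s'}\Big)\qquad\text{for every }s. \]
Applying these inequalities in increasing order of $s$ gives
\[ 1=q_*+\sum_sq_s\le q_*\Big(1+\frac2\ep\Big)^{l+1}, \]
which contradicts (\ref{choice}). The claim follows.

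Since $l\le k$, every pair of types in $D_i^k\times D_j^{k-1}$ has entry rungs $l$ and $l-1$. Under (O3) both signal at stage 0, and they follow $\tau$ from stage $T$. If $l=1$ and $x^0\in N$, player $i$ signals in the first round and player $j$ in the second, and they follow $\tau$ from stage $2T$. \qed

\subsection{Proof of Part (b)}

Let $\bar\lambda$, $p$ and $T_0$ be as in Definition \ref{sustain}. Now let $i_r:=i$ if $k-r$ is even, and $i_r:=j$ otherwise. Consider the belief space with types
\[ s',\ s,\ t_0,\ t_1,\ \dots,\ t_k. \]
Type $t_r$ belongs to player $i_r$ and has discount factor $\lambda\ge\bar\lambda$. Types $s'$ and $s$ are myopic, and belong to $i_0$ and $i_1$ respectively. Write $t_{-1}:=s$, and let $0<\eta\le\min\{1-p,\frac12\}$. The common prior is proportional to the weights $1-\pi_0$ on the pair $(s',s)$, and $\pi_0\eta^r$ on the pair $(t_{r-1},t_r)$ for $0\le r\le k$. Each $t_r$ assigns probability at least $1-\eta$ to $t_{r-1}$. By induction on $m$, $t_r\in D_{i_r}^m$ whenever $r\ge m$.

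Take an equilibrium as in Definition \ref{sustain}, and let $y^r\in V$ be the expected $\lambda$-discounted payoff vector when $t_r$ plays against $t_{r-1}$. The strategy of $t_r$ is within $4\eta$ of optimal against $t_{r-1}$. For $r\ge1$ he can imitate $t_{r-2}$, so
\[ y^r_{i_r}\ge y^{r-1}_{i_r}-4\eta. \]
Moreover $\|y^k-v\|_\infty\le2(1-\lambda^{T_0})$.

Let $\lambda\to1$, and let $\eta\to0$ fast enough that Proposition \ref{bound}, applied to $t_0$, $s$ and $s'$, gives $\liminf y^0_{i_1}\ge c^1_{i_1}$. Pass to a subsequence along which each $y^r$ converges to some $\bar y^r\in V$. Then $\bar y^1_{i_1}\ge c^1_{i_1}$. If $r<k$ and $\bar y^r_{i_r}\ge c^r_{i_r}$, the definition of $c^{r+1}_{i_{r+1}}$ gives
\[ \bar y^{r+1}_{i_{r+1}}\ge\bar y^r_{i_{r+1}}\ge c^{r+1}_{i_{r+1}}. \]
Hence $v_i=\bar y^k_i\ge c_i^k$. \qed

\subsection{Proof of Part (c)}

Let $\bar\lambda$, $p$ and $T_0$ be as in Definition \ref{sustain}. Let $\theta>0$ be the probability that the action prescribed by $\tau$ to player $h$ is not a best reply. Consider the following belief space, which has a common prior. The opponent of $h$ has a single type $t$, with discount factor $\lambda\ge\bar\lambda$. With probability $p$ player $h$ has a type $t'$ with the same discount factor, and otherwise he has a myopic type $s$. Both $t$ and $t'$ have infinitely many levels of belief. So there is an equilibrium in which they follow $\tau$ from stage $T_0$.

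Let $t$ play against $s$, and let $n^*$ be the first stage at which $s$ plays an action to which $t'$ gives probability zero. On the event $\{n^*\ge n\}$, the law of the history at stage $n$ is absolutely continuous with respect to its law when $t$ plays against $t'$. For $n\ge T_0$, almost surely on this event, the strategies of $t$ and $t'$ therefore prescribe $\tau(\xi_n)$. Since $s$ plays a best reply, he is revealed at stage $n$ with conditional probability at least $\theta$. Hence $\E[n^*+1]\le T_0+1/\theta$.

After stage $n^*$, types $t$ and $s$ are sure of each other, and the continuation is an equilibrium for the updated beliefs. Fix $\ep>0$, and let $\lambda$ be close to 1. By Proposition \ref{bound} with $\pi=1$, the continuation gives player $h$ a $\lambda$-discounted payoff of at least $w_h-\ep$. Type $t'$ can imitate $s$, so
\[ v_h+2(1-\lambda)T_0\ \ge\ w_h-\ep-2(1-\lambda)\Big(T_0+\frac1\theta\Big). \]
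Letting $\lambda\to1$ and then $\ep\to0$ gives $v_h\ge w_h$. \qed

\end{document}
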